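# Weisfeiler and Leman Go Sublinear: The Depth and Spectral Order of Every WL Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial pre-colorings can reach every level of the Weisfeiler-Leman (WL) hierarchy, while the heat kernel pre-coloring stays below 3-WL. We ask how many interacting particles a heat kernel needs in order to catch up with level $j$. For structures with $n$ vertices and arity at most $j$, the answer is $n/(\log n)^{\Theta(1/j)}$. The upper bound holds in particular for all graphs. It follows from a depth reduction theorem for counting logic: any two structures that $j$ variables can distinguish are distinguished by a sentence of quantifier depth $n/(\log n)^{\Omega(1/j)}$. The matching lower bound holds for colored hypergraphs, even when the pre-coloring is followed by unlimited message passing.

## 1 Introduction

Message passing networks are at most as expressive as the 1-WL test. Feldman et al. [1] proposed to lift this bound by pre-coloring the vertices, and they studied two ways of doing so. The diagonal colorings $\Delta(j\text{-WL})$ form an infinite hierarchy. The spectral coloring reads the heat kernel of the Laplacian, and its exact power was left open.

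The spectral coloring is now known to be weaker than 3-WL, even with message passing [2, 3]. A natural remedy, suggested in [3], is to pass to higher-order spectra, in which $k$ particles move on the graph together. The WL hierarchy bounds such spectra from above [5]. We study the converse question: *at which order does the spectral hierarchy overtake a given WL level?*

The difficulty is that WL can run for a very long time. Level $j$ may need $n^{\Omega(j)}$ iterations [6, 7, 8], and a direct simulation spends a particle on each one. A linear number of particles suffices for a trivial reason: it can hold the whole graph. To our knowledge, no sublinear bound was known for the general level $j$.

**Contributions.**

- We prove that whatever $j$-WL distinguishes is distinguished at quantifier depth $n/(\log n)^{1/(40j)}$. Thus graphs that need linear depth must have unbounded WL dimension.
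- We deduce that the eigenvalues of a single operator with that many particles separate every pair that $j$-WL separates.
- We construct hypergraphs that $j$-WL distinguishes, and on which all spectral pre-colorings with $n/(\log n)^{50/j}$ particles fail. This determines both the depth and the spectral order up to the constant in the exponent.

## 2 Preliminaries

**Graphs and structures.** A *structure of arity at most $j$* is a finite vertex set $V$ with finitely many relations, each of arity between $1$ and $j$. This covers colored graphs for $j\ge2$, and colored hypergraphs with edges of size at most $j$. Structures being compared have the same relation symbols and the same number $n$ of vertices. Throughout, $j\ge 2$ is fixed, $n$ is large in terms of $j$, and logarithms are binary.

**The $j$-WL test.** We number the levels as in [1], so 2-WL and 1-WL are equally strong on graphs. By [9, 10], the following are equivalent:

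- $j$-WL distinguishes $A$ and $B$;
- a first-order sentence with counting quantifiers and $j$ variables distinguishes them;
- Spoiler wins the bijective game with $j$ pebble pairs.

For higher arity we take this as the definition of $j$-WL. In a round of the game, Spoiler lifts a pair, Duplicator chooses a bijection $f$ between the vertex sets, and Spoiler places the pair on some $(v,f(v))$. Spoiler wins once the pebbles fail to define a partial isomorphism. Two vertices have the same color $\Delta(j\text{-WL})$ exactly when they satisfy the same $j$-variable formulas.

**Types and depth.** The atomic type $\mathrm{tp}_0(\bar a)$ lists the equalities and relations among the entries of a tuple $\bar a$. Put
$$\mathrm{tp}_{r+1}(\bar a)=\big(\mathrm{tp}_0(\bar a),\{\!\{\mathrm{tp}_r(\bar av):v\in V\}\!\}\big).$$
Two tuples have the same $r$-type exactly when they satisfy the same counting formulas of quantifier depth $r$, with any number of variables. Equivalently, Duplicator survives $r$ more rounds played with fresh pebbles [10]. Structures are *distinguished at depth $r$* if their empty tuples have different $r$-types.

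**Heat kernel.** The heat kernel of a matrix $M$ is $e^{-tM}$. The spectral color of $v$ in [1] consists of the diagonal entry and some quantiles of row $v$ of $e^{-tL}$, at several times $t$, where $L$ is the graph Laplacian.

## 3 Expressive power at sublinear depth

**Theorem 1.** *If $j$-WL distinguishes two $n$-vertex structures of arity at most $j$, then they are distinguished at depth at most*
$$n/(\log n)^{1/(40j)}.$$

Proof outline (details in Appendix A.1):

1. After pebbling $o(n)$ vertices, the structure splits into small definable cells and a collection of interchangeable blocks.
2. The run of $j$-WL becomes a refutation of a system of coset constraints on the cells. Pebbling a sample of the cells shortens this refutation to $o(n\log n)$ steps.
3. Pebbling a further small set cuts all long chains in the short refutation. Spoiler then follows one chain to a violated constraint.

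**Example 1.** The hypothesis is needed, since the graphs of Cai, Fürer and Immerman require $\Omega(n)$ variables and hence depth $\Omega(n)$ [9]. The extra variables are needed too. With only $j$ variables, depth $n^{\Omega(j)}$ can be necessary even on graphs [8].

## 4 Spectral pre-colorings of higher order

**Operators.** A *$k$-particle operator* assigns to each structure a real matrix indexed by $V^k\times[\nu]$, where $\nu$ is any number of internal states. The entry at $((\bar u,\alpha),(\bar v,\beta))$ must be a function of $\alpha$, $\beta$ and $\mathrm{tp}_k(\bar u\bar v)$. The operator is *plain* if it is symmetric and uses only $\mathrm{tp}_0(\bar u\bar v)$.

The Laplacian is a 1-particle operator. The adjacency matrix and the Laplacian of the $k$-th symmetric power of a graph are $k$-particle operators, once each $k$-set is represented by its orderings.

**The coloring $\Sigma_k$.** Color a $2k$-tuple $\bar u\bar v$ by its entries in all powers of all $k$-particle operators. Then take multisets over the last coordinate, repeatedly, until one coordinate remains. Call the resulting vertex coloring $\Sigma_k$.

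The coloring $\Sigma_1$ refines the spectral coloring of [1], for all times and quantiles. The histogram of $\Sigma_k$ determines the traces of all powers, and hence the spectrum, of every $k$-particle operator.

**Theorem 2.** *Fix relation symbols of arity at most $j$, and let $k=\lfloor n/(\log n)^{1/(40j)}\rfloor$. On $n$-vertex structures, $\Sigma_k$ refines $\Delta(j\text{-WL})$. Moreover, there is one plain $k$-particle operator whose spectrum separates every pair that $j$-WL distinguishes.*

Proof outline (details in Appendix A.2):

1. Theorem 1 gives a pattern of pathwidth less than $k$ that has different counts in the two structures.
2. The internal state runs through a path decomposition of the pattern, which turns its count into a trace.

The lower bound allows all operators and subsequent message passing. By 1-WL on a structure we mean color refinement on its incidence graph, with tuples colored by relation and incidences by position.

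**Theorem 3.** *Let $j\ge12$. There are two $n$-vertex structures of arity at most $j$ that $j$-WL distinguishes, but that 1-WL pre-colored with $\Sigma_k$ does not distinguish for any $k\le n/(\log n)^{50/j}$.*

Proof outline (details in Appendix A.3):

1. We build a linear circuit in which switching the input, one wire at a time, forces many gates to be faulty simultaneously.
2. We turn the circuit into parity equations and compress their variables with an expander.
3. A spectral feature that separates the resulting structures would give a way of switching the input with few faults.

Since $\Sigma_k(v)$ determines $\mathrm{tp}_k(v)$, the three theorems combine as follows.

**Corollary.** *Let $j\ge12$, and consider all pairs of $n$-vertex structures of arity at most $j$ that $j$-WL distinguishes. The least quantifier depth that separates all these pairs, and the least spectral order that does so, both lie between*
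$$\frac{n}{(\log n)^{50/j}}\quad\text{and}\quad\frac{n}{(\log n)^{1/(40j)}}.$$

## 5 Related works

**Spectral invariants and WL.** Rattan and Seppelt [2] and Zhang, Zhao and Maron [3] placed the usual spectral invariants strictly below 3-WL. Gai et al. [4] characterized spectral invariant networks by homomorphism counts. Spectra of $k$-th symmetric powers are determined by $O(k)$-WL [5]. In the direction studied here, [2] characterizes a fixed number of WL iterations by a family of matrices that depends on that number. Theorem 2 applies to the stable coloring.

**Trading variables for depth.** Berkholz and Nordström [6] and Grohe, Lichter and Neuen [7] proved depth lower bounds for structures whose arity grows with the WL level, as in Theorem 3. Depth $n^{\Omega(j)}$ remains necessary even when the number of variables is a small power of $n$ [7]. The closest earlier upper bound is also in [7]: about $3j/2$ variables reduce the depth to $n^{j/2+O(1)}$. With unlimited variables, any two non-isomorphic graphs are distinguished at depth $(n+3)/2$ [11].

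**Techniques.** Theorem 1 is in the spirit of the speedups of Hopcroft, Paul and Valiant and of Dymond and Tompa [12]. Those save a logarithmic factor in the size of a computation, which alone is not enough for a computation of size $n^{\Omega(j)}$. The new steps, which bring the size down to nearly linear, adapt Zemlyachenko's splitting argument [13] and Clarkson–Shor sampling [14]. We finish with Valiant's depth reduction [15].

The circuit in Theorem 3 follows the recursive layout of Paul, Tarjan and Celoni [16]. Their pebbling argument does not handle cancellation, which we control with codes [17]. The compression step is Razborov's hardness condensation [18], as used in [6]. Expressing types by pattern counts follows [19], and counting patterns through linear systems follows [20].

## 6 Discussion

Every fixed WL level is overtaken by spectral pre-colorings of sublinear order. In the worst case this order is within a polylogarithmic factor of $n$, and the exponent of that factor is inversely proportional to the level. These are statements about expressive power, and the operator in Theorem 2 is far too large for practical use.

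For graphs alone, the right exponent remains open. Theorems 1 and 2 apply unchanged, but Theorem 3 uses arity up to $j$, and encoding its structures as graphs costs a polylogarithmic factor in the number of vertices. We have not optimized the constants 40 and 50.

## A Proofs

### A.1 Theorem 1 proof

Put $d=\lfloor(\log n)^{1/(39j)}\rfloor$ and $C=d^{12j}$.

Given a tuple $S$ of vertices and an integer $r$, call a relation or labeling *definable* if its value on $\bar a$ depends only on $\mathrm{tp}_r(S\bar a)$. Enlarging $S$ or $r$ preserves definability. Anything obtained from definable relations by $e$ nested counting quantifiers becomes definable when $r$ increases by $e$.

**Lemma 1.** *For every $n$-vertex structure of arity at most $j$ there are $S$ and $r$ with $|S|+r=O_j(n\log d/d)$, and the following definable objects: a set $U$, a partition of $U$ into blocks of fewer than $d$ vertices, and a labeling of the tuples of length at most $j$ that lie within a block. They satisfy:*

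*(a) Every vertex outside $U$ lies in a definable set of size at most $C$.*

*(b) Two $j$-tuples with the same shape have the same atomic type.*

*Here the shape of a tuple records its entries outside $U$ with their positions, the partition of the remaining positions by block, and the label of each resulting subtuple.*

**Proof.** Put $s=d^{j+1}$ and $m=jd^{2j+2}$. We grow $S$, $r$ and a definable graph $\Gamma$ on $V$, which initially has no edges. A vertex is *anchored* if it lies in a definable set of size at most $3js$. A component of $\Gamma$ is *small* if it has fewer than $d$ vertices.

We run $d-1$ phases, during which some components are declared *free*. The *candidates* of a phase are the components that, at its start, are small, have no anchored vertex and have not been declared free. All notions used in a phase are defined by $O_j(d)$ nested quantifiers, and we raise $r$ accordingly as we go.

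*Step 1: splitting.* Let $\Omega$ be the union of the sets $K^j$ over all candidates $K$, so $|\Omega|\le nd^{j-1}$. Partition $\Omega$ into classes according to $\mathrm{tp}_0(S\bar a)$.

Suppose that for some $\bar b\in V^j$, a class can be divided into two sets of size at least $s$ that share no value of $\mathrm{tp}_0(\bar a\bar b)$. Then append $\bar b$ to $S$, refine the classes, and repeat. The sets of size at least $s$ that arise form a laminar family with at most $|\Omega|/s$ minimal members, and each repetition creates a branching in this family. So we append at most $j|\Omega|/s\le jn/d^2$ vertices. The classes are now fixed for the rest of the phase.

The entries of tuples in a class of size less than $3s$ are anchored. In any other class, for each $\bar b$, all but fewer than $s$ tuples $\bar a$ give the same value of $\mathrm{tp}_0(\bar a\bar b)$. Indeed, if every value occurred fewer than $s$ times, we could divide the class greedily. So some value occurs at least $s$ times, and then its complement has fewer than $s$ tuples. Call this value *usual* for the class and $\bar b$.

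Let $K$ be a candidate that still has no anchored vertex. A *witness* for $K$ is a tuple $\bar b\in(V\setminus K)^j$ such that $\mathrm{tp}_0(\bar a\bar b)$ is unusual for some $\bar a\in K^j$. If there is no witness, declare $K$ free and label its tuples by the phase and their class. Shorter tuples are first padded by repeating their last entry.

If all entries of a witness lie in $S$, then $K$ has an anchored vertex. This is because the unusual tuples of the relevant class form a definable set of size less than $s$.

*Step 2: joining.* Repeat the following $j$ times. Consider each candidate $K$ that is not free, has no anchored vertex, and has not yet been joined to a vertex outside itself. Take those witnesses for $K$ that have the fewest distinct entries outside $S$.

A vertex outside $S$ is *popular* for $K$ if it occurs in at least a $1/m$ fraction of these witnesses. Each candidate has at most $jm$ popular vertices. A *hub* is a vertex popular for more than $jmd^2$ candidates, so there are at most $n/d^2$ hubs. In $\Gamma$, join all vertices of $K$ to its popular non-hubs. Append all hubs to $S$.

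If $K$ has no popular vertex, a greedy choice gives $m/j=d^{2j+2}$ witnesses that are pairwise disjoint outside $S$. Sample each vertex independently with probability $d^{-2}$. With probability at least $1-e^{-d^2}$, the sample contains all missing entries of one of these witnesses. Append to $S$ the sample and one vertex from each candidate for which this fails. The expected number of vertices appended is at most $2n/d^2$, and we fix an outcome that achieves this bound.

In each repetition, every candidate considered is joined to an outside vertex, or acquires an anchored vertex, or gets a witness with fewer entries outside $S$. After $j$ repetitions, every non-free candidate has therefore been joined or has an anchored vertex.

*The end of the phases.* It follows that each candidate of phase $i+1$ properly contains a candidate of phase $i$. So no candidates remain after $d-1$ phases, and every small component is free or has an anchored vertex. At this point $|S|=O_j(n/d)$ and $r=O_j(d^2)$. Each repetition of Step 2 raises degrees by at most $jm+jmd^3$, so $\Gamma$ has maximum degree $D=O_j(d^{2j+6})$.

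Among the final components that were declared free, take as *blocks* those whose labeled isomorphism type occurs at least $3j$ times. Let $U$ be their union.

*Proof of (b).* Consider the subtuple of a $j$-tuple that lies in one block. Replace it by an equally labeled subtuple in a block that the tuple does not meet. The atomic type is unchanged, since both subtuples give the usual value with the remaining entries. If there are no remaining entries, the label itself determines the atomic type.

Two tuples of the same shape meet at most $2j$ blocks in total, and each of their labels occurs in at least $3j$ blocks. So we can move the subtuples of the first tuple to unused blocks, one at a time, and from there to the subtuples of the second.

*Proof of (a).* A free component outside $U$ lies in a definable set of size less than $3jd$. A small component with an anchored vertex lies in a definable set of size at most $3jsd$.

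For the large components, start with $Z=\emptyset$. While $\Gamma-Z$ has a component with at least $d$ vertices, append one of its vertices $v$ to $S$. Add to $Z$ the smallest ball around $v$ in $\Gamma-Z$ with at least $d$ vertices. This ball has size at most $d(D+1)$ and radius less than $d$. Halving distances defines it with $\lceil\log d\rceil$ more quantifiers. There are at most $n/d$ such steps.

Every remaining vertex of a large component lies in a small component of $\Gamma-Z$ adjacent to some ball. The components adjacent to a given ball have at most $d^2D(D+1)=O_j(d^{4j+14})$ vertices in total. All the sets described have size at most $C$, and they are definable after a final increase of $r$ by $O_j(d)$. ∎

The next lemma concerns disjoint sets $Y$, called *cells*, each of size at most $C$ and of total size at most $n$. An *assignment* gives each cell $Y$ a value in $\mathrm{Sym}(Y)$. A *constraint* has a scope $I$ of at most $j$ cells. It is either empty or a left coset of a subgroup of $\prod_{Y\in I}\mathrm{Sym}(Y)$. Intersection, projection and substitution of values preserve this form. Some constraints are designated as *axioms*.

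**Lemma 2.** *Let $c_1,\dots,c_T$ be constraints, each implied by at most two axioms or earlier constraints, with $c_T$ empty. There is an adaptive strategy that, for any unknown assignment, finds a violated axiom by querying cells of total size $O_j(n\log\log n/d)$.*

**Proof.** Put $\ell=\lceil\log(C!)\rceil\le d^{13j}$. Let $I_t$ be the scope of $c_t$, and let $Q^*$ be the set of cells queried so far. All implications below refer to assignments that agree with the answers received.

*Shortening the refutation.* For each time $t$ we maintain a *version* of $c_t$ with scope inside $I_t$, initially $c_t$ itself. Some versions are declared *kept* and never change again. We maintain this invariant:

> The version of $c_t$ is equivalent to $c_t$, given the kept versions of earlier times whose scopes lie in $I_t\cup Q^*$.

Whenever some version is empty, we keep the earliest such version and discard all later times. So all other versions are nonempty.

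Run rounds $a=j,j-1,\dots,1$. Round $a$ treats the versions that are not kept and have exactly $a$ cells in their scope. For each of them choose a *pivot* $Y$ in its scope, and let $P_t$ be the other $a-1$ cells. If the version is a coset of $H$, put
$$N_t=\{g\in\mathrm{Sym}(Y):(g,1,\dots,1)\in H\}.$$

For a set $Q$ of cells, call $t$ a *record for $Q$* if $P_t\subseteq Q$ and
$$N_t\not\supseteq\bigcap\{N_u: u<t,\ u\text{ is treated in this round with pivot }Y,\ P_u\subseteq Q\}.$$
An empty intersection means $\mathrm{Sym}(Y)$. Each record at least halves the intersection, so every $Q$ has at most $\ell$ records per pivot.

Let $Q$ contain each cell independently with probability $1/d$. Keep version $t$ if $t$ is a record for $Q\cup P_t$. Conditioned on $P_t\subseteq Q$, the set $Q$ is distributed as $Q\cup P_t$. Hence
$$\Pr(t\text{ is kept})=d^{a-1}\Pr(t\text{ is a record for }Q).$$
The expected number of versions kept in this round is therefore at most $n\ell d^{a-1}$. By Markov's inequality, we can fix $Q$ so that at most $3n\ell d^{a-1}$ versions are kept and the cells of $Q$ have total size at most $3n/d$. Query these cells.

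Suppose $t$ is not kept. Its *helpers* are the records $u<t$ for $Q\cup P_t$ with the same pivot. Their groups $N_u$ intersect inside $N_t$. Each helper is also a record for the smaller set $Q\cup P_u$, so it is kept. Replace version $t$ by the following constraint on $P_t$:

> Some value of the pivot satisfies version $t$ and all its helpers.

Here the cells outside the scope of version $t$ lie in $Q$ and take their queried values.

Given the helpers, the old version clearly implies the new one. Conversely, suppose an assignment with pivot value $g$ satisfies the helpers and the new version, and let $g'$ be the value that the new version provides. Both values satisfy each helper $u$, so $g'^{-1}g\in\bigcap_u N_u\subseteq N_t$. Thus $g$ satisfies the old version, and the invariant is preserved.

After round 1, every version that is not kept is trivially true. The number of kept versions is at most
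$$N=3jn\ell d^{j-1}+1.$$

*Bounding the number of premises.* By the invariant, each $c_u$ follows from the kept versions of times at most $u$ with scopes in $I_u\cup Q^*$. Hence every kept version follows from at most two axioms and three families of earlier kept versions: one family for its own time, and one for each original premise.

After substituting the answers, each family consists of cosets, or empty sets, in a group of order at most $2^{j\ell}$. So at most $j\ell+1$ of its members have the same intersection as the whole family. Every kept version therefore has, as premises, at most two axioms and $F=3(j\ell+1)$ earlier kept versions.

*Finding a violated axiom.* Number the kept versions in time order with $b=\lceil\log N\rceil$ bits. Draw an edge from each one to each of its kept premises. Classify the edges by the most significant bit in which their ends differ, and mark those in the $h=\lceil\log b\rceil$ rarest classes. At most $NFh/b$ edges are marked. Along an unmarked edge, the number obtained by deleting these $h$ bits decreases. So unmarked paths have at most $2^{b-h}\le 2N/b$ vertices.

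Query the scopes of the targets of all marked edges. Start at the earliest violated constraint among these targets and the final empty version. Repeatedly query all premises of the current constraint and move to a violated one. By the choice of the starting point, no marked edge is ever followed. So we reach a violated axiom within $2N/b$ moves.

We have evaluated $O(NFh/b)$ constraints, at a cost of at most $jC$ each. Since $b=\Theta(\log n)$ and $C\ell^2d^{j-1}\le d^{39j-1}\le(\log n)/d$, the total cost is $O_j(n\log\log n/d)$. ∎

**Proof of the theorem.** Suppose $j$-WL distinguishes $A$ and $B$. Apply Lemma 1 to $A$. Spoiler pebbles $S$, and Duplicator answers with $S'$. If these tuples have different $(r+d+j+3)$-types, Spoiler wins in that many further rounds. So assume the types agree.

The definitions from Lemma 1, read in $B$ over $S'$, then give a set $U'$ partitioned into labeled blocks. Each labeled isomorphism type occurs equally often in $U$ and $U'$. Fix a bijection $g:U\to U'$ that preserves blocks and labels.

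Let the cells be the classes of $\mathrm{tp}_r(Sv)$ outside $U$. By Lemma 1(a), they have size at most $C$. Each cell $Y$ corresponds to a class $Y'$ of the same size in $B$, and these classes partition the complement of $U'$. Identify the bijections $Y\to Y'$ with $\mathrm{Sym}(Y)$.

For each set $I$ of at most $j$ cells, introduce an axiom $R_I$. It requires the bijections to preserve the $(r+j)$-types, over $S$ and $S'$, of all tuples of length at most $j$ from these cells. This set of assignments is empty or a coset.

Repeatedly replace some $R_I$ by the set of its members that agree on $I\cap J$ with a member of some given $R_J$. We claim that an empty constraint appears.

Otherwise the process stabilizes with all $R_I$ nonempty, and Duplicator can play the $j$-pebble game as follows. She maintains a member of $R_I$, where $I$ is the set of pebbled cells. After a pebble is lifted, she restricts this member to the cells that remain pebbled. She extends it to each further cell separately, and plays the union of these bijections with $g$.

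Consider a resulting pebbled tuple, and let $\bar c$ be its entries outside $U$. By Lemma 1(b), all tuples with its shape have the same atomic type. This is a statement of depth $r+j$ about $S\bar c$, so it also holds, with the same atomic type, for $S'$ and the image of $\bar c$. The image tuple has the corresponding shape. So the pebbles always define a partial isomorphism, contradicting the assumption that $j$-WL distinguishes $A$ and $B$.

Lemma 2 therefore applies. Spoiler queries a cell $Y$ by pebbling all its vertices. Duplicator must answer with a bijection onto $Y'$, or lose within $r$ more rounds. Once an axiom is violated, she loses within $r+j$ more rounds. The total number of rounds is $O_j(n\log\log n/d)$, which is less than $n/(\log n)^{1/(40j)}$ for large $n$. ∎

### A.2 Theorem 2 proof

A *pattern* is a finite set of nodes with a list of atoms, each a relation or an equality between nodes. Its *count* in a structure is the number of maps from the nodes to $V$ that satisfy all atoms. A *path decomposition* is a sequence of sets of nodes, called bags, such that each atom lies in some bag and each node lies in a nonempty interval of bags.

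Fix structures $A$ and $B$. A pattern with $a$ labeled nodes defines a function on the $a$-tuples of $A$ and of $B$, by counting the maps with prescribed values on the labels. Let $\mathcal T(a,p)$ be the real span of these functions, over patterns with a path decomposition in which every bag consists of all labels and at most $p$ other nodes.

**Lemma 3.** *Every real function of the $q$-type of an $a$-tuple lies in $\mathcal T(a,q)$. Every real function of $\Sigma_k$ lies in $\mathcal T(1,5k-1)$.*

**Proof.** Gluing two patterns at their labels multiplies their functions, and their decompositions can be concatenated. So $\mathcal T(a,p)$ is an algebra of functions on a finite set, and it contains the constants. By interpolation, it contains every function of its members. In particular, $\mathcal T(a,0)$ contains all functions of the atomic type.

Summing over the last coordinate maps $\mathcal T(a+1,p)$ into $\mathcal T(a,p+1)$. Apply this to indicators of color classes. If all functions of a coloring lie in the first space, then all functions of its multiset over the last coordinate lie in the second. Induction gives the first claim.

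The entries of a $k$-particle operator thus lie in $\mathcal T(2k,k)$. An entry of a power is a linear combination of chains of such patterns. A bag for a chain needs the labels, two consecutive intermediate $k$-tuples, and $k$ more nodes. So these entries lie in $\mathcal T(2k,3k)$. Taking multisets $2k-1$ times gives the second claim. ∎

**Proof of the theorem.** Suppose $v$ and $w$ have different colors under $\Delta(j\text{-WL})$. Mark each in its own structure by a new unary relation. Theorem 1, applied to the marked structures, gives $\mathrm{tp}_k(v)\ne\mathrm{tp}_k(w)$. Since operators can read $k$-types, $\Sigma_k(v)\ne\Sigma_k(w)$.

Now let $j$-WL distinguish $A$ and $B$. By Theorem 1 and Lemma 3, some pattern with nonempty bags $X_1,\dots,X_T$ of size at most $k$ has different counts in $A$ and $B$. Repeat bags so that $T\ge3$, and list each bag as a $k$-tuple, allowing repetitions.

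Define matrices $W_t$ on $V^k$. Let $W_t(\bar u,\bar v)=1$ if $\bar u$ is an assignment to $X_t$ that satisfies its atoms and, when $t<T$, agrees with $\bar v$ on $X_t\cap X_{t+1}$. All other entries are $0$. Then $\mathrm{tr}(W_1\cdots W_T)$ is the count of the pattern.

Let $M_\pm$ have internal states $\mathbb Z/T$, with block $W_t$ at $(t,t+1)$ and its transpose at $(t+1,t)$. Multiply the two blocks for $t=T$ by $\pm1$. Both operators are plain. A closed walk of length $T$ on the cycle $\mathbb Z/T$ crosses the signed edge an odd number of times exactly when it goes once around. There are $2T$ such walks, so
$$\mathrm{tr}\big((M_+)^T\big)-\mathrm{tr}\big((M_-)^T\big)=4T\,\mathrm{tr}(W_1\cdots W_T),$$
where the exponent denotes the $T$-th power. Hence one of $M_\pm$ has different spectra on $A$ and $B$.

There are finitely many pairs of $n$-vertex structures. Take the direct sum of their operators, shifted by multiples of the identity so that the possible spectra lie in disjoint intervals. ∎

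### A.3 Theorem 3 proof

A *circuit* is an acyclic directed graph whose nodes are inputs or gates. A *state* assigns an element of $\mathbb F_2$ to every node. A gate is *faulty* if its value differs from the sum of the values of its predecessors. A state is determined by its input and its set of faults. The difference of two states is a state whose fault set is the symmetric difference of theirs.

We use the following result of Spielman [17]: there are binary linear codes of dimension $m$, length $O(m)$ and distance $\Omega(m)$, with encoding circuits of $O(m)$ two-input parity gates. Inserting copy gates makes their fan-out bounded.

Fix a large power of two $K$. Put $L=\lceil53\delta^{-1}\log K\rceil$, where $\delta\le1/2$ is the absolute constant in the next proof. For $\kappa\in\{1,2,4,\dots,K\}$, write $m=L\kappa$ and $\sigma=K^{4\kappa}$. The circuits in the next two lemmas have absolutely bounded fan-in and fan-out, and fewer than $K^2$ nodes. So each has at most $\sigma$ fault sets of size less than $2\kappa$.

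**Lemma 4 (filters).** *For each $w\le3m$ there is a set $\mathcal S(w,\kappa)\subseteq\mathbb F_2^w$ of size at most $\sigma$, containing $0$, with the following property. For all $\mathcal X\subseteq\mathbb F_2^w$ and $\mathcal D\subseteq\mathbb F_2^m$ of size at most $\sigma^6$, there is a circuit of size $O(m)$ such that every state with input in $\mathcal X$ and output in $\mathcal D$*

- *has input in $\mathcal S(w,\kappa)$ if it has fewer than $2\kappa$ faults, and*
- *has input $0$ if it has no faults.*

**Proof.** Fix an encoder of dimension $3m$ and use $w$ of its inputs. Divide its outputs into $m$ groups of bounded size. For an absolute $\delta>0$, every nonzero codeword is nonzero on more than $2\delta m$ groups.

Let $\mathcal S(w,\kappa)$ consist of the inputs of those encoder states that have fewer than $2\kappa$ faults and are nonzero on at most $\delta m$ groups. By the distance bound, each fault set contributes at most one input.

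Let the $i$-th output of the filter be the sum of a uniformly random subset of group $i$. Fix an input in $\mathcal X$ and a set of fewer than $2\kappa$ faults for which more than $\delta m$ groups are nonzero. These groups give independent uniform output bits, so the output lies in $\mathcal D$ with probability at most $\sigma^62^{-\delta m}$. Since $\sigma^{13}2^{-\delta m}<1$, some choice of subsets avoids all these events. ∎

The set $\mathcal S(w,\kappa)$ does not depend on $\mathcal X$ or $\mathcal D$. This keeps the next construction from being circular.

**Lemma 5 (traps).** *Let $w\le3m$, and let $\mathcal D\subseteq\mathbb F_2^w\times\mathbb F_2^m$ contain $0$ and have size at most $\sigma^5$. There is a circuit of size $O(m\log 2\kappa)$ with the following property. Consider any sequence of states, each with fewer than $\kappa$ faults, whose consecutive (input, output) differences lie in $\mathcal D$. Then every input in the sequence differs from the first by an element of $\mathcal S(w,\kappa)$.*

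**Proof.** Let $\mathcal D_{\rm in}$ and $\mathcal D_{\rm out}$ be the projections of $\mathcal D$. For $\kappa=1$, take the filter for these two sets. The states have no faults, so the input never changes.

For $\kappa>1$, the circuit on input $x$ computes
$$z_0=H(x),\qquad z_1=T_1(z_0),\qquad z_2=T_2(z_0,z_1),$$
and outputs $E(z_0,z_1,z_2)$. Here $H$ and $E$ are filters with $m$ outputs, and $T_1,T_2$ are traps for $\kappa/2$, with $m/2$ outputs each. Define
$$\mathcal D_2=\mathcal S(2m,\kappa),\qquad \mathcal D_1=\mathcal S(3m/2,\kappa/2)+P_2+P_2,\qquad \mathcal D_0=\mathcal S(m,\kappa/2)+P_1+P_1,$$
where $P_2$ is the projection of $\mathcal D_2$ to $(z_0,z_1)$ and $P_1$ is the projection of $\mathcal D_1$ to $z_0$. With $\tau=\sqrt\sigma$, these sets have sizes at most $\tau^2$, $\tau^5$ and $\tau^{11}$, and all contain $0$. Choose the four parts in this order:

1. $T_2$ is the trap for $\mathcal D_2$.
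2. $T_1$ is the trap for $\mathcal D_1$.
3. $H$ is the filter for $\mathcal S(w,\kappa)+\mathcal D_{\rm in}$ and $\mathcal D_0$.
4. $E$ is the filter for $\mathcal X$ and $\mathcal D_{\rm out}$. Here $\mathcal X$ consists of the values of $(z_0,z_1,z_2)$ in states of the first three parts with input in $\mathcal D_{\rm in}$ and fewer than $2\kappa$ faults. Thus $|\mathcal X|\le\sigma^6$.

The size is that of two smaller traps plus $O(m)$, as required. Each node is read by a bounded number of filters, so the fan-out stays bounded.

Take a sequence of states as in the statement. By the choice of $E$, consecutive differences of $(z_0,z_1,z_2)$ lie in $\mathcal D_2$. Call a time *quiet* if $T_1$ has fewer than $\kappa/2$ faults. At every other time, $T_2$ has fewer than $\kappa/2$ faults.

Suppose no quiet time lies strictly between two given times. Apply the property of $T_2$ to the times in between, and add the first and last steps. This shows that $(z_0,z_1)$ changes by an element of $\mathcal D_1$ between the two given times.

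The subsequence of quiet times therefore satisfies the hypothesis for $T_1$. Split any interval $[0,t]$ at its first and last quiet times, if there are any. We find that $z_0$ changes over this interval by an element of $\mathcal D_0$.

Finally, suppose $x_t-x_0\in\mathcal S(w,\kappa)$. Then $x_{t+1}-x_0\in\mathcal S(w,\kappa)+\mathcal D_{\rm in}$. Applying the property of $H$ to the difference of states $t+1$ and $0$ gives $x_{t+1}-x_0\in\mathcal S(w,\kappa)$. Induction on $t$ completes the proof. ∎

A *derivation* from a system of parity equations is a sequence of its equations, with repetitions allowed. Its *width* is the largest number of variables in a partial sum. It is a *refutation* if its total sum is $0=1$.

Given a circuit with one input, introduce a variable $y_g$ for each gate. Its *system* consists of the equations
$$\sum_{g\text{ successor of the input}}y_g=1,\qquad y_u+\sum_{g\text{ successor of }u}y_g=0\quad\text{for each gate }u.$$

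**Lemma 6.** *For every large $K$ there is a circuit with one input, fan-out at most 2 and $O(K\log^2K)$ nodes, whose system has no refutation of width less than $K$.*

**Proof.** First let $K$ be a power of two. Take the trap for $\kappa=K$ and $w=LK$, with $\mathcal D$ the set of vectors of weight at most one. Since $2^{LK}>K^{4K}$, there is a vector $x^*\notin\mathcal S(w,K)$. Feed the trap with $\beta x^*$, computed from a single input $\beta$ by a tree of copy gates, with predecessor-free gates for the zero entries.

Consider any walk that flips one node at a time, from the zero state to the fault-free state with $\beta=1$. By Lemma 5, it visits a state with at least $K$ faults.

Reduce the fan-out to 2 with bounded trees of copy gates. Each faulty copy gate accounts for a bounded number of faults in the original circuit, so every such walk still meets $\Omega(K)$ faults. Rescaling $K$ restores the bound $K$ and removes the restriction to powers of two.

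Now read a derivation as a walk that flips node $u$ whenever the equation of $u$ is added. The variables of a partial sum are exactly the faulty gates, and its right side is $\beta$. So a refutation is a walk of the kind just considered. ∎

**Proof of the theorem.** Put
$$\lambda=4\lfloor j/12\rfloor\ge 4j/23,\qquad p=\lfloor n/(2\lambda)\rfloor,\qquad K=\lfloor n/(\log n)^{47/j}\rfloor.$$
Take the system of Lemma 6. It has $M=O(K\log^2n)$ variables, and at most three in each equation.

*Compressing the variables.* Take $\lfloor n/2\rfloor$ new variables, including $\lambda$ disjoint groups of size $p$. Replace each $y_g$ by a sum of $\lambda$ new variables, one chosen uniformly from each group, all independently.

For a set of $s$ old variables, the probability that at least $\lambda s/4$ of their choices repeat an earlier choice is at most $2^{\lambda s}(s/p)^{\lambda s/4}$. The probability that this happens for some set of size at most $2K$ is therefore at most
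$$\sum_{s=1}^{2K}\Big(\frac{eM}{s}\,2^\lambda\Big(\frac sp\Big)^{\lambda/4}\Big)^s.$$
The expression in the outer parentheses is nondecreasing in $s$. At $s=2K$ it is $O_j((\log n)^{2-47/23})=o(1)$. So we can fix a substitution for which none of these events occurs. Each such set then chooses at least $\lambda s/2\ge2s$ variables exactly once. Thus every form with $s\le2K$ old variables becomes a form with at least $2s$ new variables.

This implies:

> (∗) No derivation of width at most $K$ from the new system sums to $0=1$, or to an equation with exactly one variable.

To see this, consider the same derivation before substitution. If its width reached $K$, some partial sum would have between $K$ and $K+2$ old variables, and hence at least $2K$ new ones. So its width is less than $K$. If its total left side is nonzero, it has at least two variables after substitution. If that side is zero, the right side is zero by Lemma 6.

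*The structures.* Both $A$ and $B$ have vertices $(x,0)$ and $(x,1)$ for each new variable $x$, and a unary relation containing these two. For each equation, $B$ has a relation that lists the satisfying assignments to its variables. In $A$, the relation lists those of the homogeneous equation. Every equation has between $2$ and $3\lambda\le j$ variables. If $n$ is odd, add one isolated vertex to each structure.

*$j$-WL distinguishes them.* A pebble pair on $(x,i)$ and $(x,i')$ assigns the value $i+i'$ to $x$. Duplicator loses unless these values satisfy every fully pebbled equation. Spoiler evaluates an old variable by pebbling its $\lambda$ new variables.

He first evaluates the successors of the input and finds one with value $1$. Keeping its pebbles, he evaluates its successors, again finds one with value $1$, and continues. At a gate without successors, the value $1$ violates its equation. He uses at most $3\lambda\le j$ pebble pairs.

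*The spectral colors agree.* Consider a pattern with one labeled node and a path decomposition whose bags all contain the label and have size at most $K$. Fix, for every node, the variable $x$ above which it is mapped. Nodes sent to the isolated vertex contribute equally in both structures and can be ignored.

Either this choice is incompatible with the atoms in both structures, or the maps are the solutions of a linear system with one unknown bit per node. In the latter case, the system for $A$ is the homogeneous version of the system for $B$.

Suppose some atoms of the system for $B$ sum to $0=1$, or to an equation in the labeled bit alone. Add them in the order of their bags. An unlabeled node in a partial sum occurs both in an atom already added and in an atom still to come, so it lies in the current bag. Now replace each node by its variable. Equalities become $0=0$, and we obtain a derivation of width at most $K$ that contradicts (∗).

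So both systems are consistent and have equally many solutions, and in both the labeled bit takes each value equally often. Sum over all choices of variables for the unlabeled nodes. It follows that every function in $\mathcal T(1,K-1)$ takes one value on the four vertices $(x,0),(x,1)$ of $A$ and $B$. The same argument gives equal values on the two isolated vertices, if present. For $k\le n/(\log n)^{50/j}$ we have $5k\le K$. By Lemma 3, $\Sigma_k(x,i)$ then depends only on $x$, and is the same in both structures.

*Message passing does not help.* Color the vertices by their variables and the tuples by their relations. If an equation has $a\ge2$ variables, each vertex above one of them lies in exactly $2^{a-2}$ of its tuples, in both structures. So this coloring is stable under 1-WL, with the same class sizes and neighbor counts in $A$ and $B$. It refines $\Sigma_k$, and hence 1-WL started from $\Sigma_k$ does not distinguish $A$ and $B$. ∎
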